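\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\supp}{supp}

\title{The Domains on Which Sobolev Spaces with Mixed Derivatives Are Described by Integrals over Chords}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dolgopolik proved that on a box the closure of the test functions in the norm $\| D_1 \cdots D_n u \|_2$ consists of the
iterated primitives of the functions with zero integrals over the axis-parallel chords. We determine the domains on which
this description is valid, for every exponent $1 \le p < \infty$. Among all bounded open sets in the plane, and among the
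bounded open sets with the segment property in $\mathbb{R}^n$, it is valid if and only if no two-dimensional coordinate
section has a hole. For $n \ge 3$ and $p > 1$ the segment property cannot be omitted. Planar sets with finitely many holes
require one more condition per hole, while for $p > 1$ even spectral synthesis can fail when there are countably many
holes. As an application, we compute the direction of steepest descent of an integral functional on non-rectangular
domains.
\end{abstract}

\section{Introduction}

Consider the variational problem
\begin{equation} \label{Problem}
  \min \: \mathcal{I}(u) = \int_{\Omega} f(x, u(x), \nabla u(x)) \, dx
\end{equation}
with prescribed boundary values on a bounded open set $\Omega \subset \mathbb{R}^n$, $n \ge 2$. To find the gradient of
$\mathcal{I}$ in a Sobolev space one normally has to solve a boundary value problem \cite{Neuberger}.
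Dolgopolik \cite{Dolgopolik} showed how to avoid this when $\Omega$ is a box. He works in the closure
$M^{n,2}_0(\Omega)$ of $C_0^{\infty}(\Omega)$ in the norm $\| D_1 \cdots D_n u \|_2$. His main theorem
\cite[Theorem~3]{Dolgopolik} states that, for a box and $p = 2$,
\begin{equation} \label{Char}
  M^{n,p}_0(\Omega) = T\big( L_{p,0}(\Omega) \big).
\end{equation}
Here $T$ is the operator of integration in all variables, and $L_{p,0}(\Omega)$ consists of those $v \in L_p(\Omega)$
whose integrals over the axis-parallel chords of $\Omega$ vanish. The gradient is then obtained by projecting onto
$L_{2,0}(\Omega)$. These spaces were used again in \cite{Dolgopolik2}.

Several lines of research are close to \eqref{Char}. By duality, \eqref{Char} says that sums of functions constant on
chords are weakly$^*$ dense among the solutions of $D_1 \cdots D_n g = 0$ in $L_q(\Omega)$, where $1/p + 1/q = 1$.
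Whether sums of functions constant on lines form a \emph{closed} subspace is a classical question of tomography, treated
by Hamaker and Solmon \cite{HamakerSolmon} and by Boman \cite{Boman}. For $n = p = 2$ the range of $T$ is related to the
Cameron--Martin space of the Brownian sheet, and Dalang and Walsh \cite{DalangWalsh} described the minimal splitting
fields of this process for general planar sets by means of horizontal and vertical shadows. Finally, in the isotropic
Sobolev spaces with $1 < p < \infty$ the closure of $C_0^{\infty}(\Omega)$ is described, for every open set, by the
vanishing of traces on the complement. This is the spectral synthesis theorem of Hedberg and Wolff
\cite[Chapter~9]{AdamsHedberg}. We are not aware of an earlier determination of the domains that satisfy \eqref{Char}.

Our goal is to give such a determination. We prove that, for $1 \le p < \infty$, \emph{equality \eqref{Char} holds if and
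only if $\Pi \setminus \Omega$ is connected for every two-dimensional plane $\Pi$ parallel to two coordinate axes}
(Theorem~\ref{ThMain}). For $n = 2$ nothing is assumed about the boundary. For $n \ge 3$ we assume the segment property,
which holds whenever $\Omega$ is locally the subgraph of a continuous function, and we show that for $p > 1$ this
assumption cannot be omitted (Theorem~\ref{ThSpace}). We also describe $M^{2,p}_0(\Omega)$ for every planar set with
finitely many holes (Theorem~\ref{ThPlane}), and show that the analogue of the Hedberg--Wolff theorem is false already in
the plane (Theorem~\ref{ThCountable}).

Section~\ref{SectInformal} explains the ideas informally. Section~\ref{SectSpaces} contains the characterizations and the
two counterexamples. In Section~\ref{SectDescent} we return to problem \eqref{Problem}, and the Conclusion lists what is
left open.

\section{What Can Replace the Box?}
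\label{SectInformal}

This section serves only as motivation. Let $n = 2$. For $u \in C_0^{\infty}(\Omega)$, the function $v = D_1 D_2 u$ has
zero integral over each horizontal or vertical chord. This uses only the vanishing of $\nabla u$ outside $\Omega$. If
$\Omega$ has a hole, then $u$ may be a nonzero constant on it, and the chords do not detect this.

If there are no holes, then a solution of $D_1 D_2 g = 0$ can be written as $g = h_1 - h_2$, where $h_1$ is constant on
the vertical chords and $h_2$ on the horizontal ones. Formally, $g$ is therefore orthogonal to $L_{p,0}(\Omega)$, which is
the dual form of \eqref{Char}. On a rough domain $h_1$ and $h_2$ need not be integrable. However, truncating both at the
same level does not increase $|h_1 - h_2|$, and this is enough.

For $n \ge 3$ we apply the planar result to the sections of $\Omega$. These sections can be irregular even when $\Omega$
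is smooth, so it matters that the planar result requires no regularity. The truncation itself has no analogue for three
summands. Indeed, relations $s_1 + s_2 + s_3 = 0$ can force a quantity to double from one scale to the next, and our
three-dimensional counterexample is built on this.

\section{Function Spaces on General Domains}
\label{SectSpaces}

\subsection{Definitions and Basic Properties}

Throughout, $\Omega \subset \mathbb{R}^n$ is a bounded open set, $n \ge 2$, $1 \le p < \infty$, and $q$ is the conjugate
exponent. Functions from $L_p(\Omega)$ are extended by zero. We write $D_i = \partial / \partial x_i$,
$D = D_1 \cdots D_n$ and $\mathbf{1} = (1, \ldots, 1)$, and denote the standard basis by $e_1, \ldots, e_n$. As in
\cite{Dolgopolik}, $M^{n,p}(\Omega)$ is the space of all $u$ such that $D^{\alpha} u \in L_p(\Omega)$ for every
$\alpha \in \{0,1\}^n$, with the natural norm, and $M^{n,p}_0(\Omega)$ is the closure of $C_0^{\infty}(\Omega)$ in it. Put
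$$
  (T_i v)(x) = \int_{-\infty}^{x_i} v(x_1, \ldots, \xi_i, \ldots, x_n) \, d\xi_i, \qquad T = T_1 \cdots T_n.
$$
For $v \in L_p(\Omega)$ the function $Tv$ is continuous on $\mathbb{R}^n$ and $|Tv| \le \| v \|_1$. Moreover,
$D^{\alpha} T v = \big( \prod_{i \colon \alpha_i = 0} T_i \big) v$ in the sense of distributions. By H\"older's
inequality, $T$ maps $L_p(\Omega)$ continuously into $M^{n,p}(B)$ for each bounded open box $B$.

Since $\varphi = T D \varphi$ for test functions, $\| Du \|_p$ is an equivalent norm on $M^{n,p}_0(\Omega)$. We use this
norm from now on. If $X_p(\Omega)$ is the closure of $D C_0^{\infty}(\Omega)$ in $L_p(\Omega)$, then
\begin{equation} \label{Basic}
  M^{n,p}_0(\Omega) = T\big( X_p(\Omega) \big), \qquad
  Tv = 0 \text{ everywhere outside } \Omega \text{ for } v \in X_p(\Omega).
\end{equation}

An \emph{$i$-chord} is a connected component of the intersection of $\Omega$ with a line parallel to $e_i$. Let
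$(P_i v)(x)$ be the mean of $v$ over the $i$-chord through $x \in \Omega$. The endpoints of this chord are semicontinuous
in $x$, so $P_i v$ is measurable. The operator $P_i$ is a contraction of $L_p(\Omega)$ and an orthogonal projector in
$L_2(\Omega)$. Define
$$
  L_{p,0}(\Omega) = \big\{ v \in L_p(\Omega) \mid P_1 v = \ldots = P_n v = 0 \big\}.
$$
The integral of $v$ over an $i$-chord is the increment of $T_i v$ between its endpoints. Conversely, the value of $T_i v$
at a point outside $\Omega$ is a sum of such integrals. Hence
\begin{equation} \label{Chord}
  P_i v = 0 \iff
  \begin{array}{l} \text{on almost every line parallel to $e_i$,} \\
  \text{$T_i v$ vanishes at all points outside $\Omega$.} \end{array}
\end{equation}
In particular $X_p(\Omega) \subset L_{p,0}(\Omega)$. As $DTv = v$, equality \eqref{Char} is equivalent to
$X_p(\Omega) = L_{p,0}(\Omega)$.

A \emph{coordinate plane} is any two-dimensional affine plane parallel to two coordinate axes. A \emph{hole} of a bounded
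open planar set is a bounded component of its complement.

\begin{lemma} \label{LemHole}
Let $\Pi$ be a coordinate plane, and let $K$ be a compact and relatively open subset of $\Pi \setminus \Omega$. Then there
is $v \in L_{p,0}(\Omega)$ such that $Tv = 1$ on $K$ and $Tv = 0$ on the rest of $\Pi \setminus \Omega$.
\end{lemma}

\begin{proof}
We may assume that $\Pi = \mathbb{R}^2 \times \{ c \}$. The set $K$ is at a positive distance from the rest of
$\Pi \setminus \Omega$. Take $\chi \in C_0^{\infty}(\mathbb{R}^2)$ equal to $1$ near $K$ and to $0$ near the rest. Then
$\supp \nabla \chi \times \{ c \}$ is a compact subset of $\Omega$. Choose $\psi \in C_0^{\infty}(\mathbb{R}^{n-2})$ with
$\psi(c) = 1$ and $\supp \nabla \chi \times \supp \psi \subset \Omega$; for $n = 2$ put $\psi = 1$.

Let $u = \chi \otimes \psi$ and $v = Du$. Each of the functions $v$ and $T_i v = D^{\mathbf{1} - e_i} u$ involves a
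derivative of $\chi$, and so is supported in $\Omega$. Thus $v \in L_{p,0}(\Omega)$ by \eqref{Chord}, and $Tv = u$.
\end{proof}

\subsection{The Planar Case}

We use two standard topological facts. By Alexander duality, a bounded open planar set with $m < \infty$ holes has
$\dim H^1(\Omega; \mathbb{R}) = m$, and a bounded open planar set with simply connected components has no holes
\cite[Chapter~6]{Spanier}. Also, $H^1(\Omega; \mathbb{R})$ is the \v{C}ech cohomology of any countable cover of $\Omega$
by open convex sets \cite[\S 8]{BottTu}.

\begin{theorem} \label{ThPlane}
Let $\Omega \subset \mathbb{R}^2$ be a bounded open set with $m$ holes, $0 \le m < \infty$, and let $z_j$ be a point of
the $j$-th hole. Then for every $1 \le p < \infty$
$$
  M^{2,p}_0(\Omega) = \big\{ Tv \mid v \in L_{p,0}(\Omega), \ (Tv)(z_1) = \ldots = (Tv)(z_m) = 0 \big\},
$$
and the $m$ point conditions are linearly independent on $L_{p,0}(\Omega)$.
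\end{theorem}

\begin{proof}
Let $Y = \{ g \in L_q(\Omega) \mid D_1 D_2 g = 0 \text{ in } \Omega \}$ be the annihilator of $X_p(\Omega)$. Cover
$\Omega$ by countably many open axis-parallel rectangles $R \subset \Omega$. On each of them, a function $g \in Y$ has the
form
$$
  g(x) = h_1^R(x_1) - h_2^R(x_2) \quad \text{a.e.}
$$
To see this, fix test functions $\omega_1, \omega_2$ with unit integrals on the sides of $R$, and test $g$ against the
products $(\varphi_1 - \omega_1 \int \varphi_1) \otimes (\varphi_2 - \omega_2 \int \varphi_2)$, which belong to
$D C_0^{\infty}(R)$.

The pair $(h_1^R, h_2^R)$ is unique up to a common additive constant. On $R \cap R'$ the differences $h_1^R - h_1^{R'}$
and $h_2^R - h_2^{R'}$ are therefore equal a.e.\ to the same constant. These constants form a \v{C}ech cocycle, whose
class $[g] \in H^1(\Omega; \mathbb{R})$ is independent of the choices and linear in $g$. We claim that
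\begin{equation} \label{Claim}
  [g] = 0 \quad \Longrightarrow \quad \int_{\Omega} g v \, dx = 0 \quad \forall v \in L_{p,0}(\Omega).
\end{equation}

If $[g] = 0$, then after a change of the constants the local functions glue to measurable, a.e.\ finite functions $h_1$
and $h_2$ on $\Omega$ with $g = h_1 - h_2$. The cover is countable and chords are connected. Hence on almost every
vertical line $h_1$ is a.e.\ constant on each chord, and the same holds for $h_2$ on horizontal lines. Put
$\tau_N(t) = \max\{ -N, \min\{ t, N \} \}$. By Fubini's theorem,
$$
  \int_{\Omega} \tau_N(h_1) v \, dx = \int_{\Omega} \tau_N(h_2) v \, dx = 0.
$$
The functions $\tau_N(h_1) - \tau_N(h_2)$ converge to $g$ a.e.\ and do not exceed $|g|$ in absolute value. Since $gv$ is
integrable, \eqref{Claim} follows by dominated convergence.

Let $\gamma_j$ be the indicator of $\{ x \in \Omega \mid x \le z_j \text{ coordinatewise} \}$. Then
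$\int \gamma_j v \, dx = (Tv)(z_j)$, so $\gamma_j \in Y$ by \eqref{Basic}. As there are finitely many holes,
Lemma~\ref{LemHole} applies to each of them and gives $v_i \in L_{p,0}(\Omega)$ with $(Tv_i)(z_j) = \delta_{ij}$. This
proves the independence of the point conditions. Together with \eqref{Claim}, it also shows that the classes
$[\gamma_j]$ are linearly independent, and hence form a basis of $H^1(\Omega; \mathbb{R})$.

Thus every $g \in Y$ is a linear combination of the $\gamma_j$ plus a function of class zero. Consequently $Y$ annihilates
every $v \in L_{p,0}(\Omega)$ that satisfies the point conditions, and such a $v$ lies in $X_p(\Omega)$ by the
Hahn--Banach theorem. The opposite inclusion follows from \eqref{Basic} and $X_p(\Omega) \subset L_{p,0}(\Omega)$.
\end{proof}

\begin{remark}
The simultaneous truncation of two potentials is borrowed from optimal transport; see Schachermayer and Teichmann
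\cite[Lemma~3 and Theorem~2]{ST}. That the potentials of a solution of the wave equation may be multivalued around holes
is well known in the smooth setting; see, e.g., \cite{CattaneoMnev}.
\end{remark}

\subsection{A Characterization of $M^{n,p}_0(\Omega)$}

The set $\Omega$ has the \emph{segment property} if for each boundary point there are an open neighbourhood $U$ and a
vector $y \ne 0$ such that $(\overline{\Omega} \cap U) + ty \subset \Omega$ for $0 < t < 1$. The following is our main
result.

\begin{theorem} \label{ThMain}
Let $\Omega \subset \mathbb{R}^n$ be a bounded open set and $1 \le p < \infty$. If $n \ge 3$, suppose that $\Omega$ has
the segment property. Then the following statements are equivalent:
\begin{enumerate}
\item a function belongs to $M^{n,p}_0(\Omega)$ if and only if it equals $Tv$ for some $v \in L_{p,0}(\Omega)$;

\item the set $\Pi \setminus \Omega$ is connected for every coordinate plane $\Pi$.
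\end{enumerate}
In this case $T$ is an isometric isomorphism of $L_{p,0}(\Omega)$ onto $M^{n,p}_0(\Omega)$ with inverse $D$. The
implication $1 \Rightarrow 2$ does not require the segment property.
\end{theorem}

\begin{proof}
Suppose that $\Pi \setminus \Omega$ is the union of two disjoint nonempty closed sets. One of them contains the exterior
of a large disc, so the other is compact. Lemma~\ref{LemHole} gives $v \in L_{p,0}(\Omega)$ such that $Tv = 1$ at a point
outside $\Omega$. By \eqref{Basic}, $v \notin X_p(\Omega)$, and statement~1 fails.

Now let statement~2 hold. For $n = 2$, statement~1 is Theorem~\ref{ThPlane} with $m = 0$. Let $n \ge 3$, and suppose that
$w \in L_p(\Omega)$ satisfies $P_j w = 0$ for all $j \ge i$. We show that
\begin{equation} \label{Step}
  T_i w = 0 \text{ a.e.\ outside } \Omega, \qquad P_j T_i w = 0 \text{ for all } j > i.
\end{equation}
The first assertion follows from \eqref{Chord}. Fix $j > i$. By Fubini's theorem, for almost every plane $\Pi$ parallel to
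$e_i$ and $e_j$ the restriction of $w$ to $\Pi$ belongs to $L_{p,0}(\Omega \cap \Pi)$. The set $\Omega \cap \Pi$ has no
holes. Hence, by Theorem~\ref{ThPlane} and \eqref{Basic}, $T_j T_i w$ vanishes at every point of $\Pi \setminus \Omega$.
Applying \eqref{Chord} to $T_i w$ in the direction $e_j$ we get the second assertion.

Let $v \in L_{p,0}(\Omega)$. Using \eqref{Step} successively for $i = 1, \ldots, n$, we find that $u = Tv$ vanishes a.e.\
outside $\Omega$. Therefore $u \in M^{n,p}(\mathbb{R}^n)$ and $\supp u \subset \overline{\Omega}$.

The rest is the usual translation argument (cf.\ \cite[Chapter~3]{Adams}). Cover $\overline{\Omega}$ by $\Omega$ and
finitely many neighbourhoods $U$ from the segment property. A smooth partition of unity splits $u$ into finitely many
elements of $M^{n,p}(\mathbb{R}^n)$, each compactly supported in $\Omega$ or in some $\overline{\Omega} \cap U$. A piece
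of the second kind, translated by $ty$, has compact support in $\Omega$, and these translates converge to the piece in
$M^{n,p}(\mathbb{R}^n)$ as $t \to 0$. Mollifying, we conclude that $u \in M^{n,p}_0(\Omega)$. The isometry assertion
follows from $DTv = v$.
\end{proof}

Theorem~\ref{ThMain} yields \eqref{Char} for all bounded convex domains in $\mathbb{R}^n$, and for all bounded simply
connected planar domains, including those with slits, cusps or fractal boundaries. On the other hand, \eqref{Char} fails
for the cup $(-2,2)^3 \setminus \big( [-1,1]^2 \times [0,2) \big)$, which is a Lipschitz domain homeomorphic to a ball.

It was asked in \cite{Dolgopolik} whether, on a box, every function in $M^{n,2}(\Omega)$ with zero trace belongs to
$M^{n,2}_0(\Omega)$. The answer is affirmative and the argument is elementary.

\begin{corollary}
If $\Omega$ is a box, then $M^{n,p}_0(\Omega) = M^{n,p}(\Omega) \cap W^{1,p}_0(\Omega)$. If $\Omega$ is a ball, this
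equality is false.
\end{corollary}

\begin{proof}
Let $u$ belong to the right-hand side. Approximation in $W^{1,p}_0(\Omega)$ gives $u = T_i D_i u$ and $P_i D_i u = 0$. On
a box, $T_i$ and $P_i$ commute with the weak derivatives $D_j$, $j \ne i$, by Fubini's theorem. Hence $P_i D u = 0$ and
$D_1 \cdots D_{i-1} u = T_i D_1 \cdots D_i u$ for all $i$. Thus $Du \in L_{p,0}(\Omega)$ and $u = TDu$, so
Theorem~\ref{ThMain} applies. The opposite inclusion is clear. On the unit ball, $u = 1 - |x|^2$ has zero trace and
$Du = 0$, so $u \ne TDu$.
\end{proof}

\subsection{Two Counterexamples}

In this subsection $1 < p < \infty$. The letter $C$ denotes constants independent of the index $k$ and of the function
being estimated. Fix $\chi \in C_0^{\infty}(-3,3)$ with $\chi = 1$ on $[-2,2]$.

\begin{theorem} \label{ThSpace}
For all $n \ge 3$ and $1 < p < \infty$ there is a bounded open set $\Omega \subset \mathbb{R}^n$ such that
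$\Pi \setminus \Omega$ is connected for every coordinate plane $\Pi$, but \eqref{Char} fails.
\end{theorem}

\begin{proof}
Let first $n = 3$. We construct $\Omega$, a function $v \in L_{p,0}(\Omega)$, and a function $g \in L_q(\Omega)$ that
annihilates $X_p(\Omega)$ but not $v$. Below, $\{ i, j, l \} = \{ 1, 2, 3 \}$.

\emph{Step 1. A configuration of lines.} Put $r = 2^{-2q/9}$. For each $k \ge 0$ label the eight numbers
$r^{k + \nu/8}$, $0 \le \nu \le 7$, as
$$
  a_k, a_k' \text{ (type 1)}, \qquad b_k, b_k', b_k'' \text{ (type 2)}, \qquad c_k, c_k', c_k'' \text{ (type 3)}.
$$
We call these numbers \emph{nodes}. A node $t$ of type $i$ represents the plane $x_i = t$. Consider the directed graph
formed by the following three paths for all $k \ge 0$:
\begin{equation} \label{Paths}
\begin{aligned}
  & b_k \to c_k \to a_{k+1}' \to b_{k+1}', \\
  & c_k \to a_k \to b_k'' \to c_k'' \to a_{k+1}' \to b_{k+1}', \\
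  & a_k \to b_k \to c_k' \to a_k' \to b_k'.
\end{aligned}
\end{equation}
Every arrow raises the type by one modulo $3$. Two paths can share only their last arrow. Furthermore,
\begin{equation} \label{Star}
  \text{each node has at most one incoming arrow or at most one outgoing arrow.}
\end{equation}

An arrow represents the line $\Lambda$ in which the planes of its two nodes intersect. Two of these lines meet exactly
when their arrows are consecutive. Their common point $J$ is called a \emph{crossing}. The crossings $(a_k, b_k, c_k)$ lie
on three lines, given by the first arrows in \eqref{Paths}. All other crossings lie on two lines, and correspond
bijectively to the pairs of consecutive arrows within the paths \eqref{Paths}.

Assign the number $s_{\Lambda} = 2^{-k}$ to the line $a_k' \to b_k'$, and extend this assignment so that consecutive
arrows of a path carry opposite numbers. The first arrows in \eqref{Paths} then carry $2^{-k-1}$, $2^{-k-1}$ and
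$-2^{-k}$. Hence
\begin{equation} \label{Signals}
  \sum_{\Lambda \ni J} s_{\Lambda} = 0 \quad \text{for every crossing } J.
\end{equation}
Next, put $\mu_J = 2^k$ for $J = (a_k, b_k, c_k)$, and let $\mu_J$ take the values $-2^k, 2^k, -2^k, \ldots$ at the
successive double crossings of each path in \eqref{Paths}. The last values on the three paths are $2^k$, $2^k$ and
$-2^k$. Therefore, if $\Lambda_0$ is the line $a_0' \to b_0'$, then
\begin{equation} \label{Weights}
  \sum_{J \in \Lambda} \mu_J = 0 \quad (\Lambda \ne \Lambda_0), \qquad \sum_{J \in \Lambda_0} \mu_J = -1.
\end{equation}

The \emph{level} of a line or a crossing is the least index $k$ of its nodes. There are at most $C$ lines and crossings of
level $k$. Their nodes are comparable to $r^k$, and for them $|s_{\Lambda}| \le C 2^{-k}$ and $|\mu_J| \le C 2^k$. A line
of level $k$ contains at most three crossings, each of level $k - 1$ or $k$.

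\emph{Step 2. The set $\Omega$.} Choose $0 < \delta < 1/3$ so small that the intervals $[t - 3\delta t, t + 3\delta t]$,
where $t$ runs over the nodes, are pairwise disjoint. Put
\begin{align*}
  N_t &= (t - \delta t, t + \delta t), & I_t &= (t, t + \delta t^2/2), \\
  I_t^0 &= [t - 2\delta t, t], & I_t^1 &= [t + \delta t^2/2, t + 2\delta t].
\end{align*}
For a line $\Lambda = \{ x_j = t, \ x_l = t' \}$ define its tube and its core by
$$
  U_{\Lambda} = \{ x_j \in N_t, \ x_l \in N_{t'}, \ |x_i| < 3 \}, \qquad
  Z_{\Lambda} = \{ x_j \in I_t, \ x_l \in I_{t'}, \ |x_i| < 3 \}.
$$
Let $\Omega_1$ be the union of all tubes. The family of tubes is locally finite away from the coordinate axes, and
$\Omega_1$ does not meet these axes.

For a crossing $J = (t_1, t_2, t_3)$, let $E_J \subset \{ 1,2,3 \}$ be the set of directions of the lines through $J$. For
$\varepsilon \in \{ 0,1 \}^3$ put $B_J^{\varepsilon} = \prod_i I_{t_i}^{\varepsilon_i}$. Call this closed box
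\emph{forbidden} unless $\varepsilon = \mathbf{1} - e_i$ for some $i \in E_J$. Let $\Omega$ be $\Omega_1$ with all
forbidden boxes removed. These boxes accumulate only at the origin, so $\Omega$ is open.

Consider a plane $\Pi = \{ x_i = \tau \}$ with $|\tau| < 3$; the other coordinate planes miss $\Omega$. The tubes parallel
to $e_i$ meet $\Pi$ in pairwise disjoint rectangles. Other tubes meet $\Pi$ only if $\tau \in N_t$ for a node $t$ of type
$i$. In that case the arrows entering $t$ give disjoint strips in one direction, and the arrows leaving $t$ give disjoint
strips in the other direction. By \eqref{Star}, one of these two finite families has at most one member. Each of the
rectangles is either contained in a strip or disjoint from all strips. Thus all components of $\Omega_1 \cap \Pi$ are
simply connected, and $\Pi \setminus \Omega_1$ is connected.

If a forbidden box meets $\Pi$, the intersection is a rectangle with a corner at which
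$x_j = t_j \pm 2\delta t_j$ and $x_l = t_l \pm 2\delta t_l$. Two coordinates of this corner lie in none of the intervals
$N_t$, so the corner lies in no tube. Hence $\Pi \setminus \Omega$ is the union of $\Pi \setminus \Omega_1$ and of
rectangles that meet it, and is connected.

\emph{Step 3. The function $v$.} For each node $t$ choose smooth functions $H_t, \theta_t, \Theta_t$ with values in
$[0,1]$ such that:
\begin{itemize}
\item $H_t = 0$ to the left of $I_t$, $H_t = 1$ to the right of $I_t$, and $|H_t'| \le C t^{-2}$;
\item $\theta_t \in C_0^{\infty}(N_t)$, $\theta_t = 1$ on $I_t$, and $|\theta_t'| \le C t^{-1}$;
\item $\Theta_t \in C_0^{\infty}(t - 3\delta t, t + 3\delta t)$, $\Theta_t = 1$ on $[t - 2\delta t, t + 2\delta t]$, and
$|\Theta_t'| \le C t^{-1}$.
\end{itemize}
For $\Lambda = \{ x_j = t, \ x_l = t' \}$ put
$$
  u_{\Lambda}(x) = s_{\Lambda} \, (H_t \theta_t)(x_j) \, (H_{t'} \theta_{t'})(x_l) \, \chi(x_i).
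$$
At a crossing $J = (t_1, t_2, t_3)$ abbreviate $H_i = H_{t_i}(x_i)$, and similarly $\theta_i$ and $\Theta_i$. Let $s_i$ be
the number carried by the line through $J$ in direction $i$, with $s_i = 0$ for $i \notin E_J$. Put
$$
  \eta_J = 1 - \prod_{i \in E_J} (1 - \theta_j \theta_l), \qquad
  \rho_J = \Theta_1 \Theta_2 \Theta_3 \sum_{i \in E_J} s_i (\eta_J - \theta_j \theta_l) H_j H_l.
$$
All $u_{\Lambda}$ and $\rho_J$ belong to $C_0^{\infty}(\Omega_1)$.

Since $\| (H_t \theta_t)' \|_p \le C t^{-2/q}$, at level $k$ we have
$$
  \| D u_{\Lambda} \|_p \le C 2^{-k} r^{-4k/q} = C 2^{-k/9}.
$$
The same bound holds for $D\rho_J$. Indeed, the factor $\zeta = \Theta_1 \Theta_2 \Theta_3 (\eta_J - \theta_j \theta_l)$
satisfies $|D^{\alpha} \zeta| \le C r^{-k|\alpha|}$ for $\alpha \in \{0,1\}^3$, and it vanishes whenever
$x_j \in I_{t_j}$ and $x_l \in I_{t_l}$. So the term $H_j' H_l' D_i \zeta$ in $D(\zeta H_j H_l)$ is zero. The terms
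containing exactly one of $H_j'$, $H_l'$ are bounded by $C r^{-4k}$ and are supported in sets of volume at most
$C r^{4k}$. The remaining term is bounded by $C r^{-3k}$ and is supported in a set of volume at most $C r^{3k}$.

Consequently the series
$$
  u = \sum_{\Lambda} u_{\Lambda} + \sum_J \rho_J
$$
converges in $M^{3,p}_0(\Omega_1)$. Put $v = Du$. Away from the coordinate axes the series is locally finite, so $u$ is
smooth there.

In the box $W_J = \prod_i [t_i - 3\delta t_i, t_i + 3\delta t_i]$, only $\rho_J$ and the $u_{\Lambda}$ with
$\Lambda \ni J$ can be nonzero. Hence
$$
  u = \eta_J \sum_{i \in E_J} s_i \varepsilon_j \varepsilon_l \quad \text{on } B_J^{\varepsilon}.
$$
On a forbidden box this is zero: for $\varepsilon = \mathbf{1}$ by \eqref{Signals}, and otherwise because every term
vanishes. Thus $u$ and all its derivatives vanish at every point outside $\Omega$ that is not on an axis. Almost every
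line parallel to $e_i$ misses the axes, and on such a line $T_i v = D_j D_l u$. By \eqref{Chord},
$v \in L_{p,0}(\Omega)$.

We also need the values of $v$ on the cores:
\begin{equation} \label{Core}
  v(x) = s_{\Lambda} H_t'(x_j) H_{t'}'(x_l) \chi'(x_i) \quad \text{on } Z_{\Lambda}.
\end{equation}
To check this, let for example $i = 3$. On $Z_{\Lambda}$, the difference $u - u_{\Lambda}$ vanishes outside the boxes
$W_J$, $J \in \Lambda$. On $Z_{\Lambda} \cap W_J$ we have $\theta_1 = \theta_2 = \Theta_1 = \Theta_2 = \eta_J = 1$, so
$$
  u - u_{\Lambda} = (s_1 H_2 + s_2 H_1) H_3 \big( \theta_3 + \Theta_3 (1 - \theta_3) \big).
$$
This is annihilated by $D_1 D_2$, and \eqref{Core} follows.

\emph{Step 4. The function $g$.} Let $R_J = \prod_i I_{t_i}$. For the line $\Lambda$ through $J$ in direction $i$, let
$Z_{\Lambda, J} = Z_{\Lambda} \cap \{ x_i > t_i \}$. Take $\varphi \in C_0^{\infty}(\Omega)$, and denote by
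$\varphi_{\varepsilon}$ its value at the vertex of $R_J$ that belongs to $B_J^{\varepsilon}$. This value is zero if the
box is forbidden. By the Newton--Leibniz formula,
$$
  \int_{Z_{\Lambda,J}} D\varphi \, dx = -\varphi_{\mathbf{1} - e_i}, \qquad
  \int_{R_J} D\varphi \, dx = -\sum_{i \in E_J} \varphi_{\mathbf{1} - e_i}.
$$
Therefore the sum
$$
  g = \sum_J \mu_J \Big( \sum_{\Lambda \ni J} 1_{Z_{\Lambda,J}} - 1_{R_J} \Big),
$$
which is locally finite in $\Omega$, annihilates $D C_0^{\infty}(\Omega)$. Regroup it as
$$
  g = \sum_{\Lambda} g_{\Lambda} - \sum_J \mu_J 1_{R_J}, \qquad
  g_{\Lambda} = \sum_{J \in \Lambda} \mu_J 1_{Z_{\Lambda,J}}.
$$
Let $\Lambda \ne \Lambda_0$ have level $k$. By \eqref{Weights}, $g_{\Lambda}$ vanishes outside the part of $Z_{\Lambda}$
where $0 < x_i \le C r^k$. This part has volume at most $C r^{5k}$, whence
$$
  \| g_{\Lambda} \|_q \le C 2^k r^{5k/q} = C 2^{-k/9}.
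$$
The functions $\mu_J 1_{R_J}$ satisfy the same bound. So the regrouped series converges absolutely in $L_q$, and $g$
annihilates $X_p(\Omega)$.

On the other hand, \eqref{Core} gives $v = 0$ on $R_J$ and $\int_{Z_{\Lambda,J}} v \, dx = -s_{\Lambda}$. Integrating the
regrouped series term by term and using \eqref{Weights}, we obtain
$$
  \int_{\Omega} g v \, dx = -\sum_{\Lambda} s_{\Lambda} \sum_{J \in \Lambda} \mu_J = s_{\Lambda_0} = 1.
$$
Hence $v \notin X_p(\Omega)$, which settles the case $n = 3$.

\emph{Step 5. Higher dimensions.} For $n > 3$ take $\Omega' = \Omega \times (0,1)^{n-3}$. Each section of $\Omega'$ by a
coordinate plane is a section of $\Omega$ or a disjoint union of open rectangles, and so has no holes. Take a nonzero
$\psi \in C_0^{\infty}((0,1)^{n-3})$ and put $\omega = D_4 \cdots D_n \psi$. Then
$v \otimes \omega \in L_{p,0}(\Omega')$, and $g \otimes \omega$ annihilates $D C_0^{\infty}(\Omega')$ by Fubini's
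theorem. The integral of their product is $\| \omega \|_2^2 \ne 0$.
\end{proof}

The second example shows that Theorem~\ref{ThPlane} does not extend to infinitely many holes, even if $Tv$ is required to
vanish on the whole complement.

\begin{theorem} \label{ThCountable}
For every $1 < p < \infty$ there is a set $F \subset (-3,3)^2$, consisting of a convergent sequence and its limit, with the
following property. For $\Omega = (-3,3)^2 \setminus F$ there is $v \in L_{p,0}(\Omega)$ such that $Tv = 0$ everywhere
outside $\Omega$, but $Tv \notin M^{2,p}_0(\Omega)$.
\end{theorem}

\begin{proof}
This time put $r = 2^{-2q/5}$. For $k \ge 0$ and $\nu \in \{ 0, 1 \}$ let
$$
  A_k = [r^k, r^k + 2\delta r^{2k}], \qquad B_k^{\nu} = [r^{k + \nu/2}, r^{k + \nu/2} + \delta r^{2k}],
$$
and let $A_k^0, A_k^1$ be the two halves of $A_k$. The \emph{rectangles of level $k$} are the four rectangles
$A_k \times B_k^{\nu}$ and $A_k^{\nu} \times B_{k+1}^{\nu}$. Choose $\delta > 0$ so small that the $A_k$ are pairwise
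disjoint, the $B_k^{\nu}$ are pairwise disjoint, and the $\delta r^k$-neighbourhoods of the rectangles of level $k$,
$k \ge 0$, are pairwise disjoint subsets of $(0,2)^2$. Let $F$ consist of the origin and of the lower left and upper right
corners of all these rectangles.

Let $h_1$ be the absolutely continuous function with $h_1(0) = 0$ that increases linearly by $2^{-k}$ on each $A_k$ and
has zero derivative a.e.\ elsewhere. Define $h_2$ in the same way, with increment $2^{-k}$ on each $B_k^{\nu}$. The $L_p$
norms of their derivatives on these intervals are at most $C 2^{-k} r^{-2k/q} = C 2^{-k/5}$, so $h_1', h_2' \in L_p$.

At the two chosen corners of a rectangle $R$ of level $k$, the function $h_1(x_1) - h_2(x_2)$ takes the same value $c_R$,
and $|c_R| \le C 2^{-k}$. Take a smooth $\psi_R$ that equals $1$ on $R$, is supported in the $\delta r^k$-neighbourhood of
$R$, and satisfies $\| D \psi_R \|_p \le C r^{-2k/q}$. Then
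$$
  u(x) = \chi(x_1) \chi(x_2) \big( h_1(x_1) - h_2(x_2) \big) - \sum_R c_R \psi_R(x)
$$
belongs to the space $V = \{ w \in M^{2,p}_0((-3,3)^2) \mid w|_F = 0 \}$. Almost every axis-parallel line misses $F$.
Hence $v = Du \in L_{p,0}(\Omega)$, and $Tv = u$ vanishes outside $\Omega$.

For $w \in V$, denote by $\Delta_1(A)$ the increment of $w(\cdot, 0)$ over an interval $A$, and by $\Delta_2(B)$ that of
$w(0, \cdot)$ over $B$. Let $A \times B$ be a rectangle of level $k$. The increments of $w$ along its lower side and its
right side add up to zero. They differ from $\Delta_1(A)$ and $\Delta_2(B)$ by integrals of $Dw$ over rectangles of area
at most $C r^{3k}$. Thus
$$
  |\Delta_1(A) + \Delta_2(B)| \le C r^{3k/q} \| Dw \|_p = C 2^{-6k/5} \| Dw \|_p.
$$
Applying this to $A_k^{\nu} \times B_{k+1}^{\nu}$ and $A_{k+1} \times B_{k+1}^{\nu}$ for $\nu = 0, 1$, we get
$$
  |\Delta_1(A_k) - 2 \Delta_1(A_{k+1})| \le C 2^{-6k/5} \| Dw \|_p.
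$$
Therefore $\lambda(w) = \lim_k 2^k \Delta_1(A_k)$ exists and is a bounded linear functional on $V$. It vanishes on
$C_0^{\infty}(\Omega)$, since these functions are zero near the origin. But $u(\cdot, 0) = h_1$ on $[0,2]$, so
$\lambda(u) = 1$ and $u \notin M^{2,p}_0(\Omega)$.
\end{proof}

\section{Steepest Descent on a General Domain}
\label{SectDescent}

We return to problem \eqref{Problem}. We take $u$ scalar; vector-valued functions are treated componentwise. Let
$f = f(x,u,z)$ be measurable in $x$ and continuously differentiable in $(u,z)$, and assume the growth conditions of
\cite{Dolgopolik}:
$$
  |f| \le C(|u|^2 + |z|^2) + g_0(x), \qquad |f_u| + |f_z| \le C(|u| + |z|) + g_1(x),
$$
with $g_0 \in L_1(\Omega)$ and $g_1 \in L_2(\Omega)$. Then $\mathcal{I}$ is G\^ateaux differentiable on
$W^{1,2}(\Omega)$, and
$$
  \mathcal{I}'[u](w) = \int_{\Omega} \Big( f_u w + \sum_{i=1}^n f_{z_i} D_i w \Big) \, dx.
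$$
Here $f_u$ and $f_{z_i}$ are evaluated at $(x, u(x), \nabla u(x))$ and extended by zero. Let $T_i^*$ denote integration in
the $i$-th variable from $x_i$ to $+\infty$, and let $Q(u) \in L_2(\Omega)$ be the restriction to $\Omega$ of
$$
  T_1^* \cdots T_n^* f_u + \sum_{i=1}^n \Big( \prod_{j \ne i} T_j^* \Big) f_{z_i}.
$$

\begin{proposition} \label{PrpDescent}
Let $\Omega$ satisfy the assumptions and statement~2 of Theorem~\ref{ThMain}, and let $u \in W^{1,2}(\Omega)$. Then the
limit
$$
  G(u) = \lim_{k \to \infty} \big( (I - P_1) \cdots (I - P_n) \big)^k Q(u)
$$
exists in $L_2(\Omega)$. It is zero if and only if $\mathcal{I}'[u] = 0$ on $W^{1,2}_0(\Omega)$. Otherwise
$-T G(u) / \| G(u) \|_2$ is the unique minimizer of $\mathcal{I}'[u]$ over the unit ball of $M^{n,2}_0(\Omega)$.
\end{proposition}

\begin{proof}
By Halperin's theorem \cite{Halperin}, the powers of a finite product of orthogonal projectors converge strongly to the
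projector onto the intersection of their ranges. Hence $G(u)$ is the projection of $Q(u)$ onto $L_{2,0}(\Omega)$. By
Fubini's theorem,
$$
  \mathcal{I}'[u](Th) = \int_{\Omega} Q(u) h \, dx = \int_{\Omega} G(u) h \, dx \quad \forall h \in L_{2,0}(\Omega).
$$
By Theorem~\ref{ThMain}, $T$ maps $L_{2,0}(\Omega)$ isometrically onto $M^{n,2}_0(\Omega)$, which is dense in
$W^{1,2}_0(\Omega)$. This gives the criterion for $G(u) = 0$. The last assertion follows from the Cauchy--Schwarz
inequality.
\end{proof}

\begin{remark}
(i) Each step of the iteration only subtracts mean values over chords; it is the Kaczmarz procedure of tomography
\cite{HamakerSolmon}. On a box the $P_i$ commute and one sweep suffices, which recovers the projection formula of
\cite{Dolgopolik}. The factors $(-1)^n$ and $(-1)^{n-1}$ printed in the formula for $Q(u)$ there should be omitted.

(ii) Theorem~\ref{ThMain} is what makes the resulting direction admissible. On an annulus the iteration still converges,
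but by Lemma~\ref{LemHole} a function from $T(L_{2,0}(\Omega))$ may change the values on the inner circle.
\end{remark}

\section{Conclusion}

The description of $M^{n,p}_0(\Omega)$ by chords is governed by the two-dimensional coordinate sections of $\Omega$. For
planar sets, and for sets with the segment property, it holds exactly when these sections have no holes. Some questions
are not settled here.
\begin{itemize}
\item Both counterexamples use $p > 1$. We do not know whether, for $p = 1$, the segment property can be omitted from
Theorem~\ref{ThMain}, or the finiteness of the number of holes from Theorem~\ref{ThPlane}.

\item For $n \ge 3$ and $p > 1$, Theorem~\ref{ThSpace} shows that a criterion for arbitrary open sets must involve more
than the absence of holes in the sections. We have no such criterion.

\item Proposition~\ref{PrpDescent} gives no rate of convergence. The rate depends on the angles between the ranges of the
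projectors $P_i$, and is thus tied to the closedness problem of \cite{HamakerSolmon, Boman}.
\end{itemize}

\end{document}
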